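\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\HH}{\mathbb H}

\title{On exact expansions and a sharp bound for the median in convolution semigroups on the half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The expansions of the gamma median at zero and at infinity are compared with what is possible in the class of convolution semigroups $(\mu_x)$ on $[0,\infty)$ with mean $x$ and variance $x$. A member of the class is constructed whose median equals $2^{-1/x}\Gamma(1+x)^{1/x}$ for all small $x$ and $x-1/3$ for all large $x$. For every member, the supremum over $x$ of the mean minus the median is at least $e^{-\gamma}/2$, and exactly one member attains this bound.
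\end{abstract}

\section{Introduction}
By a \emph{semigroup} we mean a weakly continuous convolution semigroup $(\mu_x)_{x>0}$ of probability measures on $[0,\infty)$. For $p\in(0,1)$ its $p$-quantile is
$$
m_p(x)=\inf\{t\geq 0:\ \mu_x([0,t])\geq p\},
$$
and $m=m_{1/2}$ is its median. The semigroup is called \emph{normalized} if $\mu_x$ has mean $x$ and variance $x$. The standard example is the gamma semigroup $e^{-t}t^{x-1}dt/\Gamma(x)$.

For this example Pedersen \cite[Propositions 2.4 and 3.1]{P} proved that $p^{-1/x}m_p(x)$ is smooth up to $x=0$, with a Taylor series that is the same for all $p$. The inequalities $t^xe^{-t}<\Gamma(1+x)\mu_x([0,t])<t^x$ identify the series (for the median, see \cite[Section 2]{L}): for every $n$,
\begin{equation}
\label{eq:zero}
m_p(x)=\big(p\,\Gamma(1+x)\big)^{1/x}\,(1+O(x^n)),\quad x\to0.
\end{equation}
Complete expansions at infinity are found in \cite{T}, \cite{NO} and \cite[Theorem A.6]{P}. For the median they go back to \cite{C} and \cite{BP}, and begin
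\begin{equation}
\label{eq:infty}
m(x)\sim x-\frac13+\frac{8}{405x}+\frac{184}{25515x^2}+\cdots,\quad x\to\infty.
\end{equation}
Chen and Rubin \cite{CR} showed that $m(x)>x-1/3$ for all $x$, so $\sup_x(x-m(x))=1/3$. For the Poisson semigroup this supremum is $\log 2$, see \cite{C}.

The analysis in \cite{P} starts from a lemma about general semigroups. We ask how far \eqref{eq:zero} and \eqref{eq:infty} can be improved when the gamma semigroup is replaced by another normalized one. How small can the remainders be, and how small can the constant $1/3$ be?

In Theorem \ref{thm:exact} and Corollary \ref{cor:exact} it is shown that both remainders can vanish identically. There is a normalized semigroup such that
\begin{align*}
m_p(x)&=\big(p\,\Gamma(1+x)\big)^{1/x}&&\text{for each $p$ and all sufficiently small $x$},\\
m(x)&=x-\tfrac13&&\text{for all sufficiently large $x$}.
\end{align*}
There is also one which has the second property and coincides with the gamma semigroup on an interval $[0,\delta)$. Hence no information at the origin, however precise, accounts for the terms after $-1/3$ in \eqref{eq:infty}.

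The constant can be lowered only a little. By Theorem \ref{thm:bound}, every normalized semigroup satisfies
$$
\sup_{x>0}\,(x-m(x))\geq\frac{e^{-\gamma}}{2}=0.2807\ldots,
$$
where $\gamma$ is Euler's constant. Exactly one gives equality, and its median is $\max(x-e^{-\gamma}/2,0)$. The bound remains best possible among normalized semigroups that coincide with the gamma semigroup near the origin. In Appendix \ref{sec:levels} the normalization is dropped, and the levels $p$ for which a non-degenerate semigroup can have an eventually affine quantile are found to be exactly $1/2\leq p<1$.

Exactness at the origin alone is a known property of the Dickman semigroup, whose density on $(0,1)$ is a multiple of $t^{x-1}$, see \cite{CSZ}. On the whole line symmetry produces affine medians, but a non-degenerate infinitely divisible law on the half-line is never symmetric, and we know of no earlier example there. The closest earlier lower bound known to us comes from Hall's theorem \cite{H} that the mean minus the median of a sum tends to $\kappa_3/(6\kappa_2)$, the $\kappa_j$ being the cumulants. Under moment and non-lattice conditions it gives the bound $1/6$, because $\kappa_1\kappa_3\geq\kappa_2^2$.

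Our starting point is the following consequence of Kendall's identity. That identity was used in a different way in \cite{BKKK} to produce explicit semigroups. We write $\int e^{-\lambda t}d\mu_x(t)=e^{-xf(\lambda)}$, call the Bernstein function $f$ the \emph{exponent}, and put
$$
\psi(\lambda)=\lambda-f(\lambda),\qquad E(\lambda)=\int_\lambda^\infty\frac{e^{-y}}{y}\,dy .
$$

\begin{lemma}
\label{lemma:kendall}
Suppose that $\mu_1$ is not a point mass and has mean at most $1$. Then $\psi$ is an increasing bijection of $(0,\infty)$, and for $c,\lambda>0$
\begin{equation}
\label{eq:kendall}
\int_c^\infty e^{-x\psi(\lambda)}\mu_x([0,x-c])\,\frac{dx}{x}=E(c\lambda).
\end{equation}
The same holds with $[0,x-c)$ in place of $[0,x-c]$.
\end{lemma}
\begin{proof}
The function $\psi$ is strictly convex, with $\psi(0)=0$ and $\psi'(0+)\geq0$. Let $X$ be the subordinator with laws $\mu_x$. The process $Y_x=x-X_x$ has no positive jumps and is not monotone. If $\tau_y$ is its first passage time above $y>0$ then, by \cite[Chapter VII, Theorem 1 and Corollary 3]{B},
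$$
\mathbb E\,e^{-\psi(\lambda)\tau_y}=e^{-\lambda y},\qquad
\mathbb P(\tau_y\in dx)\,\frac{dy}{y}=\mathbb P(Y_x\in dy)\,\frac{dx}{x}\quad\text{on }(0,\infty)^2.
$$
Integrate $e^{-x\psi(\lambda)}$ against both measures over $y\geq c$, or over $y>c$.
\end{proof}

\section{A lower bound on the distance to the mean}
We shall use that
\begin{equation}
\label{eq:E}
E(z)=-\gamma-\Log z+\int_0^z\frac{1-e^{-y}}{y}\,dy .
\end{equation}
\emph{Rescaling by $c>0$} means replacing $X_x$ by $cX_{x/c}$. This preserves the mean, multiplies the variance by $c$, and turns $f(\lambda)$ and $m_p(x)$ into $f(c\lambda)/c$ and $c\,m_p(x/c)$.

\begin{thm}
\label{thm:bound}
Every normalized semigroup satisfies $\sup_{x>0}(x-m(x))\geq e^{-\gamma}/2$. Equality holds for exactly one normalized semigroup. It is compound Poisson with a completely monotonic L\'evy density, and its median is $\max(x-e^{-\gamma}/2,0)$.
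\end{thm}
\begin{proof}
Let $c>0$ be such that $m(x)\geq x-c$ for all $x$. Then $\mu_x([0,x-c))\leq1/2$, and Lemma \ref{lemma:kendall} gives
\begin{equation}
\label{eq:gap}
E(c\psi(\lambda))-2E(c\lambda)=\int_c^\infty e^{-x\psi(\lambda)}\big(1-2\mu_x([0,x-c))\big)\frac{dx}{x}
\end{equation}
with a non-negative integrand. The normalization means that $\psi(\lambda)\sim\lambda^2/2$ as $\lambda\to0$. By \eqref{eq:E} and monotone convergence,
\begin{equation}
\label{eq:sumrule}
\log(2e^{\gamma}c)=\int_c^\infty\big(1-2\mu_x([0,x-c))\big)\frac{dx}{x}\geq0 .
\end{equation}
This proves the inequality. If $c=e^{-\gamma}/2$, the integrand vanishes almost everywhere. Then $E(c\psi(\lambda))=2E(c\lambda)$ by \eqref{eq:gap}, and this determines $\psi$.

A semigroup with the stated properties is obtained from Proposition \ref{prop:affine} below, by taking $p=1/2$ and rescaling by $e^{-\gamma}/2$.
\end{proof}

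\begin{rem}
For the gamma semigroup we may take $c=1/3$. The integral in \eqref{eq:sumrule} then equals $\gamma-\log(3/2)=0.1717\ldots$.
\end{rem}

\section{Semigroups with an affine quantile}
In view of \eqref{eq:kendall}, the candidate for a semigroup with $m_p(x)=x-1$ for $x\geq1$ is given by
\begin{equation}
\label{eq:psi_p}
p\,E(\psi_p(\lambda))=E(\lambda),\qquad f_p(\lambda)=\lambda-\psi_p(\lambda),\qquad\lambda>0.
\end{equation}
What has to be proved is that $f_p$ is a Bernstein function.

\begin{prop}
\label{prop:affine}
Let $1/2\leq p<1$. Then $f_p(\lambda)=\int_0^\infty(1-e^{-\lambda t})\nu_p(t)\,dt$, where $\nu_p$ is completely monotonic with integral $-\log p$. The corresponding semigroup has mean $x$, and $m_p(x)=\max(x-1,0)$. For $p=1/2$ its variance is $2e^\gamma x$.
\end{prop}

Let $\HH$ be the open upper half-plane. A Pick function is a holomorphic function on $\HH$ with non-negative imaginary part. We use the following criterion, see \cite[Theorem 6.2]{SSV}: a non-negative function on $(0,\infty)$ which has a finite limit at $0$ and continues analytically to a Pick function is a Bernstein function with a completely monotonic L\'evy density.

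The continuation of $f_p$ is found by conformal mapping. We regard $E$ as a function on $\overline{\HH}\setminus\{0\}$. By \eqref{eq:E} and $E'(z)=-e^{-z}/z$, it maps $(0,\infty)$ bijectively onto itself and $(-\infty,0)$ bijectively onto the line $\mathbb R-i\pi$. The function
$$
B(z)=ze^zE(z)=\int_0^\infty\frac{z}{z+t}\,e^{-t}\,dt
$$
satisfies $\Im B(z)>0>\Im(B(z)/z)$ in $\HH$, and $0<B<1$ on $(0,\infty)$. Moreover $B(z)=1-1/z+O(z^{-2})$ as $z\to\infty$ in $\overline{\HH}$, see \cite[6.12.1]{dlmf}. In particular $B$ is bounded. Put
$$
P(z)=z-\Log\big(e^zE(z)\big),\quad z\in\overline{\HH}\setminus\{0\},
$$
so that $e^{-P}=E$, $P'=1/B$ and $\Im z\leq\Im P(z)<\Im z+\pi$. For $r>0$ let
$$
T_r=\{-\Log\eta:\ \Im\eta\leq-r\}=\Big\{\omega:\ 0<\Im\omega<\pi,\ \Re\omega\leq\log\frac{\sin\Im\omega}{r}\Big\}
$$
and $\Omega_r=\HH\setminus T_r$. Translations to the right map $\Omega_r$ into itself, and $\Omega_{2\pi}=\Omega_\pi-\log2$.

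\begin{lemma}
\label{lemma:conformal}
The function $P$ maps $\HH$ conformally onto $\Omega_\pi$. Its inverse $R$ extends holomorphically to $\Omega_{2\pi}$ and is negative on $\partial T_\pi$. On $T_\pi\setminus T_{2\pi}$ we have $-\pi<\Im R\leq0$, and $R'$ is bounded on the part of this set where $\Re R\leq0$.
\end{lemma}
\begin{proof}
We have $\Im P'<0$ in $\HH$. Integration along a segment (the Noshiro--Warschawski argument) shows that $P(z_1)\neq P(z_2)$ for distinct $z_1\in\HH$ and $z_2\in\overline{\HH}\setminus\{0\}$. Furthermore $P(z)\to\infty$ as $z\to0$ and as $z\to\infty$, while $P((0,\infty))=\mathbb R$ and $P((-\infty,0))=\partial T_\pi$. Thus $P(\HH)$ is a connected, open and relatively closed subset of $\HH\setminus\partial T_\pi$. It contains points with large imaginary part, so it is the component $\Omega_\pi$. The inverse $R$ is continuous up to $\mathbb R\cup\partial T_\pi$.

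The function $\eta\mapsto R(-\Log\eta)$ is holomorphic in the strip $-\pi<\Im\eta<0$. Its imaginary part lies in $(0,\pi)$, and it has negative boundary values on $\Im\eta=-\pi$. Schwarz reflection extends it to $-2\pi<\Im\eta<0$. This extends $R$ to $\Omega_{2\pi}$, with $-\pi<\Im R\leq0$ on the added set.

The relation $R'(\omega)=B(R)=Re^Re^{-\omega}$ holds in $\Omega_\pi$, so $R'=Re^Re^{-\omega}$ throughout $\Omega_{2\pi}$. On the added set the reflection gives $E(\overline R)=\overline{e^{-\omega}}-2\pi i$, whence
$$
\overline{R'}=B(\overline R)+2\pi i\,\overline R\,e^{\overline R}.
$$
This is bounded when $\Re R\leq0$ and $|\Im R|<\pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:affine}]
Let $a=-\log p$, so $0<a\leq\log2$. By \eqref{eq:psi_p},
\begin{equation}
\label{eq:f_p}
f_p(\lambda)=\lambda-R(P(\lambda)-a)=\int_0^aR'(P(\lambda)-u)\,du ,
\end{equation}
and by Lemma \ref{lemma:conformal} this continues $f_p$ to $\HH$. Let $\lambda\in\HH$. If $P(\lambda)-a\in\Omega_\pi$, the whole segment of integration lies in $\Omega_\pi$, where $\Im R'=\Im B(R)>0$. Otherwise $\Im R(P(\lambda)-a)\leq0<\Im\lambda$. In both cases $\Im f_p(\lambda)>0$.

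For $\lambda>0$, \eqref{eq:f_p} and $R'=B(R)$ give $0<f_p(\lambda)<\min(a,\lambda)$ and
\begin{equation}
\label{eq:f_p-infty}
f_p(\lambda)=a-a/\lambda+O(\lambda^{-2}),\quad\lambda\to\infty.
\end{equation}
The criterion above now yields the representation of $f_p$. By \eqref{eq:E},
$$
\psi_p(\lambda)\sim e^{\gamma(1/p-1)}\lambda^{1/p},\quad\lambda\to0,
$$
which gives the mean and, for $p=1/2$, the variance.

Lemma \ref{lemma:kendall} with $\theta=\psi_p(\lambda)$ reads
$$
\int_1^\infty e^{-x\theta}\mu_x([0,x-1])\frac{dx}{x}=pE(\theta)=\int_1^\infty e^{-x\theta}\,p\,\frac{dx}{x},\quad\theta>0.
$$
Hence $\mu_x([0,x-1])=p$ for almost all $x>1$. On $(0,\infty)$ the measure $\mu_x$ has a positive density. By weak continuity the equality therefore holds for all $x>1$, and it means that $m_p(x)=x-1$. For $x\leq1$ we have $\mu_x(\{0\})=p^x\geq p$, so $m_p(x)=0$.
\end{proof}

From now on $f_*$, $\psi_*$ and $\nu_*$ refer to $p=1/2$, and a hat denotes the Laplace transform. The next lemma will allow us to perturb $\nu_*$ without losing positivity.

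\begin{lemma}
\label{lemma:kernel}
For $y>0$ let $g_y=2^y\sum_{n\geq1}(-1)^{n-1}y^n\nu_*^{*n}/n!$. Then
\begin{equation}
\label{eq:kernel}
1-e^{-y\psi_*(\lambda)}=2^y(1-e^{-\lambda y})-\int_y^\infty(1-e^{-\lambda t})g_y(t-y)\,dt .
\end{equation}
There is a constant $\beta>0$ such that, for $t>y>0$,
$$
\nu_*(t)\geq(\log2)e^{-\beta t},\qquad|g_y(t-y)|\leq ye^{\beta y}\nu_*(t).
$$
\end{lemma}
\begin{proof}
Since $f_*=\log2-\hat\nu_*$, we have $\hat g_y=2^y-e^{yf_*}$, and \eqref{eq:kernel} follows.

We claim that $\Re f_*\leq\beta_1$ in $\HH$ for some $\beta_1\geq\log2$. As $u$ runs through $[0,\log2]$, the point $R(P(\lambda)-u)$ starts at $\lambda$. It moves with speed at most $\sup|B|$ as long as $P(\lambda)-u\in\Omega_\pi$. If $P(\lambda)-u$ reaches $\partial T_\pi$, the point is on the negative axis. From then on $\min(\Re R(P(\lambda)-u),0)$ is Lipschitz in $u$ with an absolute constant, by Lemma \ref{lemma:conformal}. So the real part of the point drops by a bounded amount in total, which is the claim.

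Consequently $|\Im e^{yf_*}|\leq ye^{\beta_1y}\Im f_*$ in $\HH$. The two functions
$$
ye^{\beta_1y}f_*\pm(e^{yf_*}-1)
$$
are therefore Pick functions, and they are non-negative on $(0,\infty)$. Their L\'evy densities are $ye^{\beta_1y}\nu_*\pm g_y$, so $|g_y|\leq ye^{\beta_1y}\nu_*$.

Finally write $\nu_*(t)=\int e^{-rt}d\sigma(r)$. By \eqref{eq:f_p-infty},
$$
\int\frac{\lambda}{\lambda+r}\,d\sigma(r)=\log2+O(1/\lambda),
$$
so $\sigma$ has mass $\log2$ and a finite first moment. As $\nu_*$ is log-convex, $-\nu_*'/\nu_*$ is bounded by its finite limit $\beta_2$ at $0$. Take $\beta=\beta_1+\beta_2$.
\end{proof}

\section{Exact behaviour at zero and at infinity}
The extremal semigroup has an atom at $0$, so its quantiles vanish for small $x$. We now give it the behaviour of the gamma semigroup at the origin, keeping the median affine for large $x$.

\begin{thm}
\label{thm:exact}
Let $e^{-\gamma}/2<c\leq1/3$ and $\kappa\in\{0,1\}$. There are a normalized semigroup and numbers $t_0,x_0>0$ such that
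\begin{enumerate}
\item[(i)] $d\mu_x(t)=e^{-\kappa t}t^{x-1}dt/\Gamma(x)$ on $[0,t_0)$, for all $x>0$;
\item[(ii)] $m(x)\geq x-c$ for all $x>0$, with equality for $x\geq x_0$.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:exact}
(a) There is a normalized semigroup such that $m(x)=x-1/3$ for all large $x$ and, for each $p\in(0,1)$, $m_p(x)=(p\,\Gamma(1+x))^{1/x}$ for all small $x$.

(b) Among the normalized semigroups that coincide with the gamma semigroup on some interval $[0,t_0)$, the infimum of $\sup_x(x-m(x))$ is $e^{-\gamma}/2$. It is not attained.
\end{cor}
\begin{proof}
For (a) take $c=1/3$ and $\kappa=0$, so that $\mu_x([0,t])=t^x/\Gamma(1+x)$ for $t<t_0$. For (b) take $\kappa=1$ and use Theorem \ref{thm:bound}.
\end{proof}

We construct a semigroup with median $x-1$ for large $x$, and rescale by $c$ at the end. It will have $\psi=h\circ\psi_*$. A first approximation $h_0$ to $h$ produces the right variance and the right behaviour at the origin. A small correction then makes the median exactly affine. Throughout,
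$$
d=1-\frac{e^{-\gamma}}{2c}\in\Big(0,\frac16\Big),\qquad A=\beta+1,\qquad\Lambda(s)=\log(2+|s|),\qquad r_+=\max(r,0).
$$

\begin{lemma}
\label{lemma:K}
Define $K$ on $(0,\infty)$ by $f_*(\lambda)+K(\psi_*(\lambda))=c\log(\kappa+\lambda/c)$. Then $K'(\theta)=\int_0^\infty e^{-\theta y}y\rho_0(y)\,dy$, where for some $C_0$
$$
|\rho_0(y)|\leq C_0/y,\qquad|\rho_0'(y)|\leq C_0/y^2,\qquad\lim_{y\to0}y\rho_0(y)=c.
$$
\end{lemma}
\begin{proof}
The inverse of $\psi_*$ is $\varphi(\theta)=R(P(\theta)+\log2)$, and
$$
\varphi(\theta)-\theta=\int_0^{\log2}B(R(P(\theta)+u))\,du .
$$
This is a bounded Pick function. It tends to $\log2$ as $\theta\to\infty$ in $\HH$, because $R(P(\theta)+u)-\theta$ is bounded. Thus
$$
K(\theta)=c\Log(\kappa+\varphi(\theta)/c)-(\varphi(\theta)-\theta)
$$
is a difference of two Pick functions which have bounded imaginary parts and are real on $(0,\infty)$. Their integral representations give
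$$
K'(\theta)=\int_0^\infty\frac{\xi(r)}{(\theta+r)^2}\,dr,\qquad\xi(r)=\frac1\pi\Im K(-r+i0).
$$
Here $\xi$ is bounded and tends to $c$ at infinity. Take $\rho_0=\hat\xi$.
\end{proof}

Let $\delta\in(0,1)$ be so small that $\rho_0>0$ on $(0,\delta]$. Integration of $K'$ gives
$$
K(\theta)=\int_0^\delta(1-e^{-\theta y})\rho_0(y)\,dy+N-\int_\delta^\infty e^{-\theta y}\rho_0(y)\,dy,
$$
where the constant $N=N(\delta)$ satisfies $N\sim c\log(1/\delta)$ as $\delta\to0$. Define $\ell$ by
$$
\int_0^\delta y\rho_0(y)\,dy+\tfrac32N\ell=d.
$$
Then $N\ell\to2d/3$, $\ell\to0$ and $\delta/\ell\to0$. For small $\delta$ we therefore have
\begin{equation}
\label{eq:small}
\delta<\ell,\qquad\frac1{2\ell}\geq4.5N,\qquad e^{2\ell(A+2)}\leq1.1 .
\end{equation}
Put
$$
\rho=\rho_01_{(0,\delta)}+\frac N\ell1_{(\ell,2\ell)},\qquad k(\theta)=\int_0^{2\ell}(1-e^{-\theta y})\rho(y)\,dy,\qquad h_0(\theta)=\theta-k(\theta).
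$$
Then $k$ is an entire Bernstein function, and
\begin{equation}
\label{eq:k}
k'(0)=d,\qquad k(\theta)=K(\theta)+O(e^{-\delta\theta})\quad\text{as }\theta\to+\infty .
\end{equation}

\begin{lemma}
\label{lemma:k}
There is a constant $C\geq1$ such that the following holds for every $M>0$ and all sufficiently small $\delta$ (depending on $M$). In the region
$$
\mathcal D=\Big\{s:\ \Re s\geq-\frac1{2\ell}-M\log(1+|\Im s|)\Big\}
$$
we have $|k(s)|\leq4N+C\Lambda(s)$ and $\Re k(s)\geq-2N-C$. For $\Re s\geq-A-2$ we have in addition $\Re k(s)\leq2.1N+C\Lambda(s)$ and $|k'(s)|\leq1/5$.
\end{lemma}
\begin{proof}
Let $s\in\mathcal D$ and $q=(-\Re s)_+$. The interval $(\ell,2\ell)$ contributes $N-NI$ to $k(s)$, where $I=\int_1^2e^{-\ell sy}dy$. For small $\delta$,
$$
|I|\leq e^{2\ell q}\min\Big(1,\frac2{\ell|s|}\Big)\leq e(1+|s|)^{2M\ell}\min\Big(1,\frac2{\ell|s|}\Big)\leq e\Big(1+\frac2\ell\Big)^{2M\ell}\leq3 .
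$$
If $\Re s\geq-A-2$, then \eqref{eq:small} gives $|I|\leq1.1$ and $|k'(s)|\leq1.1d<1/5$.

It remains to show that the contribution of $(0,\delta)$ differs from a number in $[0,C_0\Lambda(s)]$ by at most a constant independent of $M$ and $\delta$. The part where $y\leq1/|s|$ has modulus at most $2C_0$. So suppose that $|s|>1/\delta$. Then $0\leq\int_{1/|s|}^\delta\rho_0(y)\,dy\leq C_0\Lambda(s)$. For small $\delta$,
$$
q\delta\leq\frac\delta{2\ell}+M\delta\log\frac2\delta+M\delta\log(|s|\delta)\leq1+\tfrac12\log(|s|\delta).
$$
The convex function $qy-\frac12\log(|s|y)$ is thus at most $1$ at both ends of $[1/|s|,\delta]$, so $|e^{-sy}|\leq e\sqrt{|s|y}$ on this interval. Integrating by parts we get
$$
\Big|\int_{1/|s|}^\delta e^{-sy}\rho_0(y)\,dy\Big|\leq eC_0\Big(2+|s|^{-1/2}\int_{1/|s|}^\infty y^{-3/2}dy\Big)=4eC_0 .\qedhere
$$
\end{proof}

Let $Q(x)$ be the mass of $[0,x-1]$ under the measure with Laplace transform $e^{-xk}$. We want to replace $Q(x)$ by $1$ for large $x$ at a small cost in a whole half-plane. Since $\Re k$ is unbounded on vertical lines, the cut-off has to be very smooth. We use convolution powers of a bump function, a device due to Ehrenpreis.

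\begin{lemma}
\label{lemma:cutoff}
If $\delta$ is sufficiently small, there is a bounded continuous function $\tilde Q\leq1$ on $(1,\infty)$, equal to $1$ for large $x$, such that
\begin{equation}
\label{eq:Qtilde}
\int_1^\infty e^{-xh_0(\zeta)}\tilde Q(x)\frac{dx}{x}=E(\zeta)+D(\zeta),\quad\zeta>0.
\end{equation}
Here $D$ is holomorphic for $\Re\zeta>-A-2$, $D(0)=0$, and in that half-plane
\begin{equation}
\label{eq:D}
|D(\zeta)|\leq\tfrac1{40}\,e^{-2(\Re\zeta)_+}(2+|\zeta|)^{-4}.
\end{equation}
\end{lemma}
\begin{proof}
Take $M=C+3$ in Lemma \ref{lemma:k}, and let $\mathcal L$ be the boundary of $\mathcal D$, oriented upwards. By \eqref{eq:small},
\begin{equation}
\label{eq:onL}
\Re h_0(s)\leq-2.5N+C-M\log(1+|\Im s|),\quad s\in\mathcal L,
\end{equation}
and we may assume that $2.5N\geq C+1$.

As $\rho$ has infinite mass, the measure with Laplace transform $e^{-xk}$ has no atoms \cite[Theorem 27.4]{S}. So $Q$ is continuous, and for $x\geq2$ Laplace inversion gives
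$$
Q(x)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{xh_0(s)}\frac{e^{-s}}s\,ds=1+\frac1{2\pi i}\int_{\mathcal L}e^{xh_0(s)}\frac{e^{-s}}s\,ds .
$$
The contour may be moved because $\Re k$ is bounded below in $\mathcal D$: the integrand is $O(1/|s|)$ on connecting segments of length $O(\log|s|)$. Let $W$ be a primitive of $e^{-s}/s$ in the left half-plane. On $\mathcal L$ we have $W(s)=O(|s|^M)$ and $|h_0'(s)|\leq1+e^{2\ell|\Re s|}=O(|s|)$. Integration by parts yields
\begin{equation}
\label{eq:G}
\frac{1-Q(x)}x=\int_{\mathcal L}e^{xh_0(s)}G(s)\,ds,\qquad G=\frac{h_0'W}{2\pi i}=O(|s|^{M+1}),\qquad x\geq2.
\end{equation}

Fix a $C^\infty$ probability density $b$ supported in $[2,3]$, independent of $\delta$. The function $\chi_n(x)=\int_0^xb^{*n}(y)\,dy$ equals $0$ for $x\leq2n$ and $1$ for $x\geq3n$. For $\zeta\geq0$, \eqref{eq:onL}, \eqref{eq:G} and Fubini's theorem give
\begin{equation}
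\label{eq:D_n}
D_n(\zeta):=\int_1^\infty e^{-xh_0(\zeta)}\chi_n(x)(1-Q(x))\frac{dx}x=\int_{\mathcal L}\frac{\hat b(u)^n}{u}\,G(s)\,ds,
\end{equation}
where $u=h_0(\zeta)-h_0(s)$.

We estimate the last integrand for $\Re\zeta\geq-A-2$ and $s\in\mathcal L$. By Lemma \ref{lemma:k} and \eqref{eq:onL},
$$
\Re u\geq0.4N-C+\Re\zeta-C\Lambda(\zeta)+M\log(1+|\Im s|).
$$
Also $|\zeta|\leq|u|+|s|+8N+C\Lambda(s)+C\Lambda(\zeta)$ and $1/\ell=O(N)$. Hence
$$
2+|\zeta|\leq C_1N(1+|u|)(1+|\Im s|)
$$
with $C_1$ independent of $\delta$. Write $-C\Lambda(\zeta)=\Lambda(\zeta)-(C+1)\Lambda(\zeta)$ and apply this bound to the second term. For small $\delta$ we obtain
\begin{equation}
\label{eq:Reu}
\Re u\geq V-(C+1)\log(1+|u|),
\end{equation}
where
$$
V=N/3+(\Re\zeta)_++\Lambda(\zeta)+\log(1+|\Im s|).
$$
In particular $|u|\geq1$ when $\delta$ is small. Repeated integration by parts shows that, for every $j$,
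\begin{equation}
\label{eq:PW}
|\hat b(u)|\leq b_j(1+|u|)^{-j}\max(e^{-2\Re u},e^{-3\Re u}),\quad u\in\mathbb C,
\end{equation}
with constants $b_j$. For a fixed $j\geq3(C+1)$, \eqref{eq:Reu} gives $|\hat b(u)|\leq b_je^{-2V}$. We now fix $\delta$ so small that also $b_je^{-2N/3}\leq1/2$. Then
$$
|\hat b(u)|\leq\tfrac12\,e^{-2(\Re\zeta)_+}(2+|\zeta|)^{-2}(1+|\Im s|)^{-2}.
$$
For $n\geq M$ the last integral in \eqref{eq:D_n} is therefore holomorphic in $\Re\zeta>-A-2$, and
$$
|D_n(\zeta)|\leq C_22^{-n}e^{-2(\Re\zeta)_+}(2+|\zeta|)^{-4}
$$
with $C_2$ independent of $n$. Since $h_0(\zeta)=\zeta+O(\Lambda(\zeta))$ in this half-plane, \eqref{eq:PW} with a large $j$ also gives
$$
|\hat b(h_0(\zeta))|\leq C_3e^{-2(\Re\zeta)_+}(2+|\zeta|)^{-4}.
$$

Finally put
\begin{align*}
\tilde Q(x)&=Q(x)+\chi_n(x)(1-Q(x))-D_n(0)\,x\,b(x),\\
D(\zeta)&=D_n(\zeta)-D_n(0)\,\hat b(h_0(\zeta)).
\end{align*}
Since $D_n(0)\geq0$ we have $\tilde Q\leq1$, with equality for $x\geq3n$. Lemma \ref{lemma:kendall}, applied to the exponent $k$, gives \eqref{eq:Qtilde}. Clearly $D(0)=0$, and \eqref{eq:D} holds when $n$ is large.
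\end{proof}

\begin{lemma}
\label{lemma:h}
With $\delta$ and $\tilde Q$ as in Lemma \ref{lemma:cutoff}, there is a real continuous function $v$ on $[0,\infty)$, with $|v(y)|\leq e^{-Ay}/20$, such that
$$
h(\theta)=\theta-\int_0^\infty(1-e^{-\theta y})(\rho(y)+v(y))\,dy
$$
satisfies $h'(0)=1-d$, $h(\theta)=h_0(\theta)+O(e^{-\theta})$ as $\theta\to+\infty$, and
\begin{equation}
\label{eq:h}
\int_1^\infty e^{-xh(\theta)}\tilde Q(x)\frac{dx}x=E(\theta),\quad\theta>0.
\end{equation}
\end{lemma}
\begin{proof}
We solve $E(\zeta)+D(\zeta)=E(\theta)$ for $\zeta=\theta(1+z)$. The equation is
\begin{equation}
\label{eq:z}
\int_0^z\frac{e^{-\theta r}}{1+r}\,dr=e^\theta D(\theta+\theta z),
\end{equation}
and we consider it for $\Re\theta>-A-1$ in the disc $|z|\leq1/(8(1+|\theta|))$. The left-hand side differs from $z$ by at most $|z|/2$. By \eqref{eq:D} the right-hand side has modulus at most $\frac1{20}e^{-(\Re\theta)_+}(1+|\theta|)^{-4}$. By Rouch\'e's theorem there is exactly one solution $z(\theta)$ in the disc, it is simple, and
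$$
|z(\theta)|\leq\tfrac1{10}e^{-(\Re\theta)_+}(1+|\theta|)^{-4}.
$$
It is thus holomorphic in $\theta$ and real for real $\theta$. Moreover $z(0)=0$, because $D(0)=0$.

Put $h(\theta)=h_0(\theta+\theta z(\theta))$. Then \eqref{eq:h} follows from \eqref{eq:Qtilde} and \eqref{eq:z}. As $|h_0'|\leq2$ for $\Re\theta\geq-A-2$, the difference $w=h-h_0$ satisfies
$$
|w(\theta)|\leq\tfrac15e^{-(\Re\theta)_+}(1+|\theta|)^{-3},\qquad w(0)=w'(0)=0.
$$
Hence $w$ is the Laplace transform of
$$
v(y)=\frac1{2\pi i}\int_{-A-i\infty}^{-A+i\infty}e^{\theta y}w(\theta)\,d\theta,
$$
and $|v(y)|\leq e^{-Ay}/(10\pi)$. Since $\int_0^\infty v(y)\,dy=w(0)=0$, the function $h$ has the stated form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\psi=h\circ\psi_*$ and $f(\lambda)=\lambda-\psi(\lambda)$. By \eqref{eq:kernel},
$$
f(\lambda)=f_*(\lambda)+\int_0^\infty(1-e^{-y\psi_*(\lambda)})(\rho+v)(y)\,dy=\int_0^\infty(1-e^{-\lambda t})\nu(t)\,dt,
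$$
where
$$
\nu(t)=\nu_*(t)+2^t(\rho+v)(t)-\int_0^tg_y(t-y)(\rho+v)(y)\,dy .
$$
Lemma \ref{lemma:kernel}, Lemma \ref{lemma:h} and \eqref{eq:small} give
\begin{align*}
\int_0^t|g_y(t-y)|\,|\rho+v|(y)\,dy&\leq\nu_*(t)\int_0^\infty ye^{\beta y}|\rho+v|(y)\,dy\leq\Big(\frac15+\frac1{20}\Big)\nu_*(t),\\
2^t|v(t)|&\leq\frac{e^{-\beta t}}{20}\leq\frac{\nu_*(t)}{10}.
\end{align*}
These bounds justify the change in the order of integration, and they show that $\nu\geq\nu_*/2+\rho$. So $f$ is the exponent of a semigroup $(\mu_x)$. It has no drift, and its L\'evy density is positive with infinite mass. Hence each $\mu_x$ has support $[0,\infty)$ and no atoms \cite[Theorems 24.10 and 27.4]{S}. As $\lambda\to0$,
$$
\psi(\lambda)\sim(1-d)e^\gamma\lambda^2=\frac{\lambda^2}{2c},
$$
so $\mu_x$ has mean $x$ and variance $x/c$.

By \eqref{eq:h} and \eqref{eq:psi_p},
$$
\int_1^\infty e^{-x\psi(\lambda)}\tilde Q(x)\frac{dx}x=E(\psi_*(\lambda))=2E(\lambda).
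$$
Comparison with Lemma \ref{lemma:kendall} gives $\mu_x([0,x-1])=\tilde Q(x)/2$ for all $x>1$, both sides being continuous. Therefore $m(x)\geq x-1$ for all $x$, with equality for large $x$.

By \eqref{eq:k}, Lemma \ref{lemma:h}, the definition of $K$ and the inequality $\psi_*(\lambda)>\lambda-\log2$,
$$
f(\lambda)=c\log(\kappa+\lambda/c)+O(e^{-\delta\lambda}),\quad\lambda\to\infty.
$$
Now rescale by $c$. The new semigroup is normalized and satisfies (ii). Its exponent is $\log(\kappa+\lambda)+O(e^{-t_0\lambda})$, where $t_0=c\delta$. Let $F$ be the Laplace transform of the difference between its $x$-th measure and $e^{-\kappa t}t^{x-1}dt/\Gamma(x)$. Then $e^{t_0\lambda}F(\lambda)$ is of exponential type in $\Re\lambda\geq1$, and it is bounded on the boundary line and on $[1,\infty)$. By the Phragm\'en--Lindel\"of principle it is bounded in the half-plane. So the difference is supported in $[t_0,\infty)$, which is (i).
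\end{proof}

\appendix

\section{Affine quantiles of other levels}
\label{sec:levels}
The condition $p\geq1/2$ in Proposition \ref{prop:affine} arose from the width of the reflected strip in Lemma \ref{lemma:conformal}. It is in fact necessary.

\begin{prop}
Let $p\in(0,1)$. There is a semigroup, not consisting of point masses, for which $m_p$ is affine on some half-line $[x_0,\infty)$ if and only if $p\geq1/2$. There is one with finite variance if and only if $p=1/2$.
\end{prop}
\begin{proof}
Existence follows from Proposition \ref{prop:affine}. Conversely, suppose that $m_p(x)=\alpha x-c$ for large $x$. By the law of large numbers $\mu_1$ has mean $\alpha$, and after a dilation we may assume that $\alpha=1$. By the Kolmogorov--Rogozin inequality, the largest mass that $\mu_x$ gives to an interval of fixed length tends to $0$ as $x\to\infty$. Hence $\mu_x([0,x-1])\to p$. Differentiating \eqref{eq:kendall}, taken with the constant $1$, we get
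$$
\frac{e^{-\lambda}\psi(\lambda)}{\lambda\psi'(\lambda)}=\psi(\lambda)\int_1^\infty e^{-x\psi(\lambda)}\mu_x([0,x-1])\,dx\to p,\quad\lambda\to0.
$$
The function $\psi'=1-f'$ is concave and vanishes at $0$, so $\psi(\lambda)\geq\lambda\psi'(\lambda)/2$. Thus $p\geq1/2$. If the variance is finite then $0<\psi''(0+)<\infty$, and the limit equals $1/2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} C.~Berg and H.~L.~Pedersen, The Chen--Rubin conjecture in a continuous setting, \emph{Methods Appl. Anal.} 13 (2006), 63--88.
\bibitem{B} J.~Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.
\bibitem{BKKK} J.~Burridge, A.~Kuznetsov, M.~Kwa\'snicki and A.~E.~Kyprianou, New families of subordinators with explicit transition probability semigroup, \emph{Stochastic Process. Appl.} 124 (2014), 3480--3495.
\bibitem{CSZ} F.~Caravenna, R.~Sun and N.~Zygouras, The Dickman subordinator, renewal theorems, and disordered systems, \emph{Electron. J. Probab.} 24 (2019), no.~101.
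\bibitem{CR} J.~Chen and H.~Rubin, Bounds for the difference between median and mean of gamma and Poisson distributions, \emph{Statist. Probab. Lett.} 4 (1986), 281--283.
\bibitem{C} K.~P.~Choi, On the medians of gamma distributions and an equation of Ramanujan, \emph{Proc. Amer. Math. Soc.} 121 (1994), 245--251.
\bibitem{H} P.~Hall, On the limiting behaviour of the mode and median of a sum of independent random variables, \emph{Ann. Probab.} 8 (1980), 419--430.
\bibitem{L} R.~F.~Lyon, Analytic and optimized approximations to the median of the gamma distribution, arXiv:2611.14429.
\bibitem{NO} G.~Nemes and A.~B.~Olde Daalhuis, Asymptotic expansions for the incomplete gamma function in the transition regions, \emph{Math. Comp.} 88 (2019), 1805--1827.
\bibitem{dlmf} \emph{NIST Digital Library of Mathematical Functions}, \texttt{https://dlmf.nist.gov}.
\bibitem{P} H.~L.~Pedersen, On the asymptotic behaviour of the quantiles in the gamma distribution, arXiv:2309.07234.
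\bibitem{S} K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.
\bibitem{SSV} R.~L.~Schilling, R.~Song and Z.~Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.
\bibitem{T} N.~M.~Temme, Asymptotic inversion of incomplete gamma functions, \emph{Math. Comp.} 58 (1992), 755--764.
\end{thebibliography}

\end{document}
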